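# Direct Learning of the Difference DAG Between Random Gaussian Structural Equation Models: When It Helps and by How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct estimation of the difference between two causal networks rests on the premise that a sparse change can be found with far fewer samples than the dense networks themselves require. We determine when this premise holds in the random model on which such methods are tested. This is a linear Gaussian structural equation model (SEM) on an Erdős–Rényi DAG with $p$ nodes and edge probability $q$. Its weights are independent, symmetric, continuous and bounded away from zero and infinity. A second SEM is obtained by inserting or deleting, on average, $s\in[1,p]$ randomly placed edges.

Given $n$ samples per SEM with $q^{-1}\log(2/q)\lesssim n\lesssim qp/\log^2p$, we prove that the optimal probability of failing to recover the difference DAG is $\Theta(\min\{1,\,s(s+1/q)/n\})$. Our algorithm uses polynomially many real arithmetic operations. It knows neither the causal order nor the noise variances, which may take any values in $[1/2,2]$. For fixed $q$ and $s\lesssim\sqrt p/\log p$, the sample complexity is therefore $\Theta(s^2)$, *independent of $p$*, whereas learning one DAG from its own sample requires $\Omega(p/\log p)$ samples. For unit noise variances and average degree $N_a=qp\gtrsim\log p$, the sample complexity is $\min\{N_a,\ s^2+sp/N_a\}$ up to logarithmic factors. The results are average-case, and the algorithm uses exactly observed, unstandardized data.

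## 1 Introduction and Related Work

A regulatory network observed in healthy and in diseased tissue may have thousands of edges, of which only a handful change. When both networks are linear SEMs with a common causal order, the changed edges form the *difference DAG*. Wang et al. [2] gave the first consistent algorithm that estimates it directly.

Ghoshal, Bello and Honorio [1] set the goal of a sample size governed by the sparsity of the difference alone. They gave an $O(d^2\log p)$ guarantee under incoherence and faithfulness-type conditions, and a minimax lower bound of $\Omega(d'\log(p/d'))$. Here $d'$ is the largest in-degree of the difference DAG, but $d$ counts nonzero entries in differences of marginal precision matrices. Changing one edge $j\to i$ typically alters the precision entry between $j$ and every other parent of $i$. For dense networks, $d$ is then of order $p$ or more. So these bounds leave open whether direct learning helps in the case that motivates it.

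We answer this question for the dense random SEMs used in the experiments of [1], with the rate of change as a parameter. These models are very badly conditioned, and the bad conditioning turns out to be what makes direct learning possible.

Later work on the directed problem includes identifiability conditions [3], estimation of intervention targets [4] and constraint-based discovery [5]. The algorithms in [3, 4] again work with differences of precision matrices. For undirected graphs, direct estimators have guarantees under regularity conditions [6, 7], while Gangrade et al. [8] exhibit classes in which detecting a change is as hard as learning the model. Gao and Wang [9] project out a shared dense regression vector, which requires more samples in total than variables. We know of no earlier result that determines the sample complexity of the difference DAG in the random model.

Exponential growth in random triangular systems was studied by Viswanath and Trefethen [10] and by Goldsheid and Zeitouni [11]. Reisach et al. [12] showed that growing variances reveal much of the causal order in simulated SEMs. The order alone does not solve our problem, and our lower bounds hold when it is known. Our algorithm borrows the randomized range finder [13], the MUSIC subspace test [14] and the principle behind equal-variance ordering [15].

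**Our contributions.** All statements concern the random model of Section 2.

1. For $q^{-1}\log(2/q)\lesssim n\lesssim qp/\log^2p$, we give an algorithm that recovers the difference DAG, with all orientations, with error probability $O(s(s+1/q)/n)$. It needs no incoherence condition and no equality of noise variances.
2. We prove a matching lower bound for every method, even one that is given the order and the noise variances.
3. In the same range of $n$, we show that the sample from one SEM says essentially nothing about any given edge in a block containing a constant fraction of all pairs. For fixed $q$ and $s$, direct learning thus takes $O(1)$ samples and separate learning takes $\Omega(p/\log p)$.
4. For unit noise variances, $N_a\gtrsim\log p$ and $1\le s\le p$, we show that the sample complexity is $\min\{N_a,\ s^2+sp/N_a\}$ up to logarithmic factors. Below $N_a=\max\{\sqrt{sp},s^2\}$, direct learning saves at most such factors. Above it, the saving grows with the density.

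## 2 Notation and Problem Statement

For a matrix $M$, we write $M_j$ for row $j$, $M_S$ for the rows in $S$, $M_{S,T}$ for a submatrix and $M^+$ for the pseudoinverse. Norms are Euclidean or operator norms, and $\sigma_{\min}$ is the smallest singular value. An edge $j\to i$ has *tail* $j$ and *head* $i$.

Fix $\beta\in(0,1)$ and a symmetric law $\mu$ on $\{\beta\le|w|\le1/\beta\}$ whose density has bounded variation. An example is the uniform law on $[-1,-\frac14]\cup[\frac14,1]$ used in [1, 2]. The positive constants $c,C$ depend only on $\mu$ and may change between lines. Put $\nu_q=(1-q)\delta_0+q\mu$. Its variance is $\tau^2\asymp q$.

Let $p\ge3$, $q\in(0,1]$ and $s\in[1,p]$. The two SEMs are generated as follows.

- The matrix $B^{(1)}$ is strictly lower triangular with independent $\nu_q$ entries. The entry $B^{(1)}_{ij}$ is the weight of $j\to i$.
- Each pair $j<i$ is *marked* independently with probability $\theta=s/\binom p2$. To form $B^{(2)}$, delete the edge at each marked pair if it is present. Otherwise insert it with an independent weight from $\mu$.
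- The noise variances are arbitrary fixed numbers in $[1/2,2]$. They may vary across nodes and between the SEMs.

Put $\Delta=B^{(2)}-B^{(1)}$. Its support is the set of marked pairs, and its nonzero entries have magnitudes in $[\beta,1/\beta]$. For $\kappa\in\{1,2\}$, let $A^{(\kappa)}=(I-B^{(\kappa)})^{-1}$, and let $E^{(\kappa)}\in\mathbb R^{p\times n}$ contain the independent centered Gaussian noises. The data are
$$X=A^{(1)}E^{(1)},\qquad Y=A^{(2)}E^{(2)}=A^{(1)}\big(E^{(2)}+\Delta Y\big).\tag{1}$$
We write $x_l,y_l\in\mathbb R^n$ for the observations of node $l$. Nodes are numbered in causal order for the analysis only.

**Problem 1.** Given $X$ and $Y$, with their rows permuted by a common unknown permutation, recover $\operatorname{supp}(\Delta)$.

Unless stated otherwise, probabilities are over the weights, the marks and the noise.

## 3 Results

Both the algorithm and the lower bound come from one property of the model. Up to powers of $p$, the conditional variance of node $j$ given $r$ fixed later nodes is
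$$\exp\Big(\Theta\Big(\frac{j}{r+1/q}\Big)\Big).$$
The next two lemmas give the forms of this property that we need.

In both, $B$ is a random strictly lower triangular matrix of order at most $p$, with entries bounded by $1/\beta$, and $A=(I-B)^{-1}$. Column $l$ is *fresh* if, given all later columns, its entries below the diagonal are independent with law $\nu_q$. Let $S$ be a fixed set of $r$ nodes, and let $\mathcal U$ be the row space of $A_S$.

**Lemma 1.** *If $r\ge1$ and the columns $t,\dots,t+T-1$ are fresh and precede every node of $S$, then*
$$\mathbb E\operatorname{tr}\big(A_{S,\ge t}A_{S,\ge t}^\top\big)^{-1}\le Cp^3\exp\Big(-\frac{cT}{r+1/q}\Big).$$

**Lemma 2.** *(a) If $j$ precedes every node of $S$, which may be empty, and the columns $1,\dots,j-1$ are fresh, then*
$$\mathbb E\operatorname{dist}^2(A_j,\mathcal U)\le\exp\Big(\frac{Cj}{r+1/q}\Big).$$
*(b) Suppose that all columns are fresh, that $r\ge C/q$, and that $H$ is a fixed set of at most $r/2$ nodes. There is an event $\mathcal G$ of probability at least $1-C|H|/(qr)$ with the following property. For each $i\in H$ with $i<\min S$, there is on $\mathcal G$ a vector $u^i\in\mathcal U$ that equals $1$ at $i$ and vanishes on $H\setminus\{i\}$, and $\mathbb E[\|u^i\|^2\mathbf 1_{\mathcal G}]\le2e^{Ci/r}$.*

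We now describe the algorithm. By Lemma 2(a), the matrix $R=(I+XX^\top)^{-1/2}$ whitens the first SEM up to a factor $F=e^{O(p/n)}$. This factor is enormous. However, suppose that there are $k$ changed edges and that $n$ is large enough. By Lemma 1, their tails exceed $F$ by a wide margin, even after regression on one another. By (1), the leading row space of $RY$ is then almost the span of the tail observations, and this identifies the tails.

Regressing $Y$ on the tails gives, for each changed edge, a noisy multiple of the vector of total effects of its head. We decode this vector node by node to find the non-descendants of the head. The head is then the candidate of least leverage relative to those nodes.

For a set $U$ of nodes and $v\in\mathbb R^p$, define
$$G_U=I+X_U^\top X_U,\qquad \operatorname{lev}(l\mid U)=x_l^\top G_U^{-1}x_l,\qquad \operatorname{res}(l\mid U,v)=v_l-x_l^\top G_U^{-1}X_U^\top v_U .$$
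The constants $K_0,\dots,K_4$ depend only on $\mu$ and are chosen in Appendix A.

> **Algorithm 1.** Input: $X$, $Y$, $q$.
> 1. Set $F=\exp(K_0p/n)$ and $R=(I+XX^\top)^{-1/2}$.
> 2. Set $J=$ findTails.
> 3. For each $j\in J$, let $v$ be the column of $YY_J^+$ indexed by $j$. Set $(i,\widehat\Delta_{ij})=$ findHead$(v)$ and output $j\to i$.
>
> **findTails**
> 1. Let $\hat k$ be the number of singular values of $RY$ larger than $F^2$.
> 2. Return all $l$ with $\|y_l\|\ge\exp(K_2(q\hat k+1)p/n)$ and $T_l:=y_l^\top(I+Y^\top R^2Y)^{-1}y_l\le F^9$.
>
> **findHead**$(v)$
> 1. Start with $U=\varnothing$. While some $l\notin U$ has $\operatorname{lev}(l\mid U)\le F^2$ and $|\operatorname{res}(l\mid U,v)|\le F^{-6}$, add it to $U$.
> 2. Call $l\notin U$ a *candidate* if $\operatorname{lev}(l\mid U)\le F^2$ and $|\operatorname{res}(l\mid U,v)|\le2/\beta$.
> 3. Let $\tilde X$ consist of the first $n'=\min\{n,\lceil K_4q^{-1}\log p\rceil\}$ columns of $X$. Put $\lambda_l=\tilde x_l^\top(\tilde X_U^\top\tilde X_U)^{-1}\tilde x_l$.
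> 4. Return the candidate $i$ with the smallest $\lambda_i$, together with $\operatorname{res}(i\mid U,v)$.

**Computational complexity.** Only $R^2$ is needed, and $\hat k$ can be read from the inertia of $Y^\top R^2Y-F^4I$. All other steps solve linear systems, and each loop runs at most $p$ times. The number of real arithmetic operations is therefore polynomial in $p$ and $n$.

### 3.1 Finite-Sample Guarantees

For a large constant $C_0$ and a small constant $c_0$, we consider the range
$$C_0\,q^{-1}\log(2/q)\ \le\ n\ \le\ c_0\,qp/\log^2p.\tag{2}$$
We first treat a fixed set of changes.

**Theorem 1.** *Assume (2). Fix the marks to be any $k\ge0$ pairs with distinct tails and distinct heads, such that every tail satisfies $j\ge K_3(k+1/q)p/n$. With probability at least $1-C/p-Ckq^{-2}e^{-cqn}$, Algorithm 1 outputs exactly $\operatorname{supp}(\Delta)$, and $|\widehat\Delta_{ij}-\Delta_{ij}|\le e^{-p/n}$ on every changed edge.*

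*Proof sketch.* Appendix A shows that the following claims hold together with the stated probability.

**Claim (i).** All singular values of $RA^{(1)}$ lie in $[1/F,F]$.

**Claim (ii).** findTails returns the set of tails.

**Claim (iii).** For each changed edge $j\to i$, the set $U$ built by findHead is the set of non-descendants of $i$ in the first DAG. Moreover, $i$ is a candidate and its residual is within $F^{-6}$ of $\Delta_{ij}$.

**Claim (iv).** Node $i$ is the unique candidate that minimizes $\lambda_l$. ∎

**Corollary 1.** *Assume (2). With random marks, Algorithm 1 fails to recover the difference DAG with probability at most $Cs(s+1/q)/n$.*

### 3.2 Fundamental Limits

For a large constant $C_1$ and a small constant $c_1$, the lower bounds assume
$$qp\ge C_1\log p,\qquad 1\le n\le c_1\min\{qp,\ p/\log p\}.\tag{3}$$
We take $c_0$ small enough that (2) implies (3).

**Theorem 2.** *Assume (3). Every estimator, even one that knows the causal order, $q$, $s$ and the noise variances, fails to recover the difference DAG with probability at least*
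$$c\min\Big\{1,\ \frac{s(s+1/q)}{n}\Big\}.$$
*In the range (2), the optimal error probability is therefore of exactly this order.*

The proof shows that a change with an early tail can be imitated by a tiny perturbation of weights that the two SEMs share. One factor $s$ counts the chances for a tail to fall early. The other factor arises because changes mask one another: with $s$ changes present, the undetectable tails extend to a fraction of order $(s+1/q)/n$ of the causal order.

The next two results describe separate learning. The second uses standard arguments.

**Theorem 3.** *Assume (3). There is a constant $\varepsilon>0$ such that, for all $j\le\varepsilon p$ and $i>3p/4$, the laws of $X$ given $B^{(1)}_{ij}=0$ and given $B^{(1)}_{ij}\ne0$ are within $C/p$ in total variation.*

**Proposition 1.** *If all noise variances equal $1$, $qp\ge C\log p$ and $n\ge Cqp\log^2p$, then an exhaustive search that does not know the order recovers both DAGs with probability at least $1-C/p$.*

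**Corollary 2.** *Fix a sufficiently small $\delta>0$. Let all noise variances equal $1$, let $p$ be large, and assume $N_a=qp\ge C\log p$. Let $n^*$ be the least $n\ge1$ at which some method solves Problem 1 with error probability at most $\delta$. Then*
$$\frac{cM}{\log p}\le n^*\le C_\delta M\log^5p,\qquad M=\min\Big\{N_a,\ s^2+\frac{sp}{N_a}\Big\}.$$
*If $q$ is fixed and $s\le c_{q,\delta}\sqrt p/\log p$, then $n^*=\Theta(s^2)$, with constants depending on $q$, $\delta$ and $\mu$.*

**Remark 1.** The lower bound of [1] is a worst case over SEMs, so it does not conflict with a sample size independent of $p$ in the random model.

## 4 Conclusion

In the Erdős–Rényi model with sparse random changes, direct learning gains at most logarithmic factors until the average degree reaches $\max\{\sqrt{sp},s^2\}$. At constant edge density and for $s\lesssim\sqrt p/\log p$, it meets the goal set in [1]: $\Theta(s^2)$ samples are necessary and sufficient.

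The gain comes from the exponential spread of the covariance spectrum, which should be kept in mind when this model is used as a benchmark. We have not proved an upper bound for standardized or imprecisely measured data. The lower bounds apply to such data as well, since further processing cannot reduce the optimal error.

## Appendix A: Detailed Proofs

"With high probability" (w.h.p.) means with probability at least $1-C/p$. We use the following facts.

**(F1)** $y^\top(I+MM^\top)^{-1}y=\min_w\{\|w\|^2+\|y-Mw\|^2\}$.

**(F2)** If $M\in\mathbb R^{a\times b}$ has independent $N(0,\Sigma)$ columns and $b\ge a+2$, then $\mathbb E(MM^\top)^{-1}=\Sigma^{-1}/(b-a-1)$.

**(F3)** If $M\in\mathbb R^{b\times a}$ has independent centered Gaussian columns with covariances at least $\lambda I$, and $b\ge a+2$, then $\mathbb E\operatorname{tr}(M^\top M)^{-1}\le a/\lambda$. Indeed, each diagonal entry is the inverse squared distance of a column from the span of the others. That squared distance stochastically dominates $\lambda\chi^2_3$.

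**(F4)** If $n\le p$, then w.h.p. $\|E^{(1)}\|,\|E^{(2)}\|\le p^2$, by Markov's inequality.

**(F5)** If $f\ge0$ is a convex $1$-Lipschitz function of independent variables bounded by $1/\beta$, then $\Pr\{|f-(\mathbb Ef^2)^{1/2}|\ge x\}\le Ce^{-cx^2}$. This is Talagrand's inequality [18], with the median replaced by $(\mathbb Ef^2)^{1/2}$, which differs from it by at most $C$.

**(F6)** In either SEM, if $D$ is closed under taking children and $l\in D$ has a parent in $D$, then $\|A_{l,D}\|^2\ge1+\beta^2$. To see this, let $m$ be the last parent of $l$ in $D$. The edge $m\to l$ is the only directed path from $m$ to $l$, so $A_{lm}=B_{lm}$. Also $A_{ll}=1$.

### A.1 Growth estimates

**Lemma 3.** *Let $b$ have independent $\nu_q$ entries, let $v$ be a unit vector, and let $P$ be an orthogonal projection of rank $r$. Put $\xi=v^\top b$ and $\psi=b^\top Pb$. Then*
$$\frac{c}{r+1/q}\le\mathbb E\frac{\xi^2}{1+\psi}\le\frac{C}{r+1/q}.$$
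*If $r\ge1$, then also $\Pr\{\psi\le\tau^2r/2\}\le C/(qr)$.*

*Proof.* Put $\zeta=\psi-\tau^2r$. Then
$$\mathbb E\zeta^2=\sum_kP_{kk}^2\operatorname{Var}(b_k^2)+2\tau^4\sum_{k\ne l}P_{kl}^2\le Cqr,$$
and Chebyshev's inequality gives the last assertion.

Expanding fourth moments gives $\mathbb E\xi^2\psi\le\tau^4(r+2)+Cq$. Hence $\mathbb E\xi^2(1+\psi)\le Cq^2(r+1/q)$. The lower bound follows from the Cauchy–Schwarz inequality
$$\tau^4\le\mathbb E\frac{\xi^2}{1+\psi}\cdot\mathbb E\xi^2(1+\psi).$$

If $r\le1/q$, the upper bound follows from $\mathbb E\xi^2=\tau^2$. Otherwise we use
$$\frac1{1+\psi}\le\frac2{\tau^2r}+\frac{4\zeta^2}{\tau^4r^2}.$$
Given the magnitudes $|b_k|$, the variables $\xi$ and $\zeta$ are polynomials of degree at most one and two in independent signs. Bonami's inequality states that $\|f\|_4\le3^{\deg(f)/2}\|f\|_2$ for such polynomials [19]. With Cauchy–Schwarz, it gives
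$$\mathbb E\xi^2\zeta^2\le27\sum_kv_k^2\,\mathbb E[b_k^2\zeta^2].$$
The terms of $\zeta$ that involve $b_k$ are $P_{kk}(b_k^2-\tau^2)+2b_k\sum_{l\ne k}P_{kl}b_l$. Thus $\mathbb E[\zeta^2\mid b_k]\le C(1+qr)$, and $\mathbb E\xi^2\zeta^2\le Cq^2r$. The expectation in the lemma is therefore at most $C/r$. ∎

**Proof of Lemma 1.** Write $b_l=B_{>l,l}$. Since $A=I+AB$,
$$A_{m,l}=A_{m,>l}\,b_l\qquad(l<m),\tag{4}$$
and $A_{m,>l}$ depends only on the columns after $l$.

Put $\Phi_l=A_{S,\ge l}A_{S,\ge l}^\top$. For $l=\min S$, the matrix $A_{S,\ge l}$ consists of rows of the inverse of $(I-B)_{\ge l,\ge l}$. The latter matrix has norm at most $Cp$, so $\operatorname{tr}\Phi_l^{-1}\le Cp^3$.

For $l<\min S$, put $M=A_{S,>l}$. Then $\Phi_l=\Phi_{l+1}+Mb_lb_l^\top M^\top$. For any $w$, the Sherman–Morrison formula gives
$$w^\top\Phi_l^{-1}w=w^\top\Phi_{l+1}^{-1}w-\frac{(v^\top b_l)^2}{1+b_l^\top Pb_l},\qquad v=M^\top\Phi_{l+1}^{-1}w,\quad P=M^\top\Phi_{l+1}^{-1}M.$$
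Here $P$ is a projection of rank $r$, and $\|v\|^2=w^\top\Phi_{l+1}^{-1}w$. So the trace never increases as $l$ decreases. By Lemma 3, each fresh column multiplies its expectation by at most $1-c/(r+1/q)$. ∎

**Proof of Lemma 2.** In part (a), take $H=\varnothing$. For $l$ preceding $S$, let $P_l$ be the orthogonal projection onto
$$\mathcal U_l=\{u_{>l}:\ u\in\mathcal U,\ u_h=0\text{ for all }h\in H\text{ with }h>l\}.$$
This space depends only on the columns after $l$. The restriction $u\mapsto u_{>l}$ is injective on $\mathcal U$ because $A_{S,S}$ is invertible. Hence $r/2\le\dim\mathcal U_l\le r$.

Put $\psi_l=b_l^\top P_lb_l$. Let $\mathcal G_l$ be the event that $\psi_h\ge1$ for all $h\in H$ with $l\le h<\min S$, and put $\mathcal G=\mathcal G_1$. In part (b), Lemma 3 gives $\Pr(\mathcal G^c)\le C|H|/(qr)$.

We construct a vector $u$ by moving backwards through the coordinates.

- In (a), start at coordinate $j$ with $u=A_j^\top$. Then $\|u_{\ge j}\|^2=1$.
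- In (b), start at coordinate $i$ with the vector $u\in\mathcal U$ for which $u_{>i}=P_ib_i/\psi_i$. On $\mathcal G_i$, equation (4) gives $u_i=1$ and $\|u_{\ge i}\|^2\le2$.

At each earlier coordinate $l$, we modify $u$ by elements of $\mathcal U$ whose restrictions lie in $\mathcal U_l$. This preserves the coordinates in $H$ after $l$. First make $u_{>l}$ orthogonal to $\mathcal U_l$, which does not increase its norm, and call the result $y$. It depends only on the columns after $l$. Next change $u_{>l}$ to $y-\gamma P_lb_l$. With $\xi=b_l^\top y$, equation (4) gives
$$u_l=\xi-\gamma\psi_l,\qquad\|u_{\ge l}\|^2=\|y\|^2+\gamma^2\psi_l+(\xi-\gamma\psi_l)^2.$$
If $l\notin H$, choose $\gamma=\xi/(1+\psi_l)$. The increment over $\|y\|^2$ is $\xi^2/(1+\psi_l)$. If $l\in H$, choose $\gamma=\xi/\psi_l$. Then $u_l=0$, and on $\mathcal G_l$ the increment is $\xi^2/\psi_l\le2\xi^2/(1+\psi_l)$.

By Lemma 3, each step multiplies $\mathbb E[\|u_{\ge l}\|^2\mathbf 1_{\mathcal G_l}]$ by at most $1+C/(r+1/q)$. Both parts follow on reaching $l=1$. ∎

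**Lemma 4.** *Fix a node $i$ of the first SEM. Let $a=A^{(1)}e_i$, and let $D$ be the set of descendants of $i$, including $i$.*

*(a) With probability at least $1-2p^{-2}$, $|a_l|\ge p^{-C/q}$ for all $l\in D$.*

*(b) $\mathbb E\,\#\{l\ge i:|a_l|\le3\beta^{-2}\}\le Cq^{-2}$.*

*(c) The number $m_i$ of nodes $l>i$ outside $D$ satisfies $\Pr\{m_i\ge x\}\le(2/q)e^{-qx/2}$.*

*Proof.* Write $B=B^{(1)}$. We have $a_i=1$ and $a_l=\sum_{i\le m<l}B_{lm}a_m$ for $l>i$.

(a) A shortest directed path with $h$ edges has none of its $\binom h2$ possible chords. Such a path starts at $i$ with probability at most $p^he^{-q\binom h2}$. For $h=1+\lceil6q^{-1}\log p\rceil$, this is at most $p^{-2}$.

Condition on a graph in which every descendant is within distance $h$ of $i$. Since $\mu$ has a bounded density, $\sup_x\mathbb E_{w\sim\mu}|w+x|^{-1/2}\le C$. Integrating over $B_{lm}$ shows that $\mathbb E|a_l|^{-1/2}\le C\,\mathbb E|a_m|^{-1/2}$ whenever $m\in D$ is a parent of $l$. Hence $\mathbb E|a_l|^{-1/2}\le C^h$ for all $l\in D$. Apply Markov's inequality and a union bound.

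(b) Put $g_t=\sum_{m=i}^ta_m^2$ and $\xi_t=a_t/\sqrt{g_{t-1}}$ for $t>i$. Then
$$g_t^{-1}=g_{t-1}^{-1}\Big(1-\frac{\xi_t^2}{1+\xi_t^2}\Big).$$
Lemma 3 with $P=vv^\top$ gives $\mathbb Eg_t^{-1}\le e^{-6c'q(t-i)}$ for a constant $c'>0$.

Fix $l=i+u$ with $u\ge1$, and put $t=i+\lfloor u/2\rfloor$. Then $g_t\ge e^{2c'qu}$ except with probability $Ce^{-c'qu}$. For each $m$ with $t<m<l$, the Paley–Zygmund inequality shows that $\xi_m^2\ge\tau^2/2$ with probability at least $cq$, given the earlier rows. Independently, $B_{lm}\ne0$ with probability $q$. So some $m$ has both properties, except with probability $Ce^{-cq^2u}$.

On these events, $|a_m|\ge c\sqrt q\,e^{c'qu}$. Integrating over the value of $B_{lm}$ now gives
$$\Pr\{|a_l|\le3\beta^{-2}\}\le Cq^{-1/2}e^{-c'qu}+Ce^{-cq^2u}.$$
Sum over $u$.

(c) The case $q=1$ is trivial, so let $\rho=1-q>0$. Reveal the rows in order. While there are $d$ descendants, each new node is a non-descendant with probability $\rho^d$. Thus $m_i$ is dominated by a sum of independent geometric variables, and
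$$\mathbb E\rho^{-m_i/2}\le\prod_{d\ge1}\frac{1-\rho^d}{1-\rho^{d-1/2}}\le\frac1{1-\sqrt\rho}\le\frac2q.$$
The middle inequality uses $1-\rho^d\le1-\rho^{d+1/2}$. Apply Markov's inequality. ∎

### A.2 The upper bound

**Proof of Theorem 1.** Write $A=A^{(1)}$ and $B=B^{(1)}$. We choose $K_0,\dots,K_4\ge1$ in this order, and then $c_0$ and $C_0$. By (2), $e^{p/n}\ge p^{1/(c_0q)}$. So every constant and every fixed power of $p^{1/q}$ occurring below is at most $e^{p/n}\le F$. We include (F4) among the good events.

*Proof of Claim (i).* For any vectors $d$ and $w$,
$$d=E^{(1)}w+(I-B)(Ad-Xw).$$
By (F1), $\|d\|\le Cp^2\|RAd\|$. This proves the lower bound.

Let $S$ be the last $\lfloor n/2\rfloor$ nodes. Let $Q$ have orthonormal rows that span the row space of $A_S$. Summing Lemma 2(a) over the rows of $A$ shows that w.h.p.
$$\|A(I-Q^\top Q)\|\le pe^{Cp/n}.$$
Since $Q$ is independent of the noise, (F2) shows that w.h.p. $\sigma_{\min}(QE^{(1)})\ge1/p$. For a unit vector $d$, put $w=(QE^{(1)})^+Qd$. Then $\|w\|\le p$ and $Q(d-E^{(1)}w)=0$. Therefore
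$$\|Ad-Xw\|=\|A(d-E^{(1)}w)\|\le p(1+p^3)e^{Cp/n}.$$
By (F1), $\|RA\|\le F$ if $K_0$ is large.

*Proof of Claim (ii).* Let $J$ be the true set of tails. Put $L=(k+1/q)p/n$ and $\Lambda=e^{K_2qL}$, and note that $qL\ge p/n$. The columns of $B^{(2)}$ before $K_3L$ contain no marks, so they are fresh. For $K_1\le K_3$, we have
$$\begin{aligned}
\mathbb E\,\sigma_{\min}(Y_{J\cup\{l\}})^{-2}&\le Cp^3e^{-cK_1p/n}&&(l\ge K_1L),\\
\mathbb E\|y_l\|^2&\le2ne^{CK_1qL}&&(l<K_1L),\\
\mathbb E\|y_j\|^{-2}&\le Cp^3e^{-cK_3qL}&&(j\in J).
\end{aligned}$$
The first and third bounds follow from Lemma 1 and (F2). The latter applies because the hypotheses force $n\ge k+3$. The second follows from Lemma 2(a) with $S=\varnothing$.

Choose $K_1,K_2,K_3$ successively large. By Markov's inequality and a union bound, w.h.p.
$$\sigma_{\min}(Y_{J\cup\{l\}})\ge F^{10}\ \ (l\ge K_1L),\qquad\|y_l\|<\Lambda\ \ (l<K_1L),\qquad\|y_j\|\ge\Lambda\ \ (j\in J).\tag{5}$$

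By (1),
$$RY=W+VY_J,\qquad W=RAE^{(2)},\quad V=RA\Delta_{[p],J}.$$
The columns of $\Delta_{[p],J}$ are orthogonal and have norm at least $\beta$. Claim (i) thus gives $\|W\|\le F^2$ and $\sigma_{\min}(V)\ge F^{-2}$. So $RY$ has $k$ singular values of size at least $F^8-F^2$, and the others are at most $F^2$. Hence $\hat k=k$, and the norm threshold in findTails equals $\Lambda$.

By (F1), $T_l=\min_w\{\|w\|^2+\|y_l-(RY)^\top w\|^2\}$. For $j\in J$, the choice $w=V(V^\top V)^{-1}e_j$ has $\|w\|\le F^2$ and $(RY)^\top w=y_j+W^\top w$. So $T_j\le F^4+F^8\le F^9$.

For $l\notin J$ with $l\ge K_1L$, and for any $w$, (5) gives
$$F^{10}\le\|y_l-Y_J^\top V^\top w\|\le\|y_l-(RY)^\top w\|+F^2\|w\|.$$
So $T_l\ge F^{16}/4>F^9$. All remaining nodes fail the norm test.

*Proof of Claim (iii).* Fix a changed edge $j\to i$, and let $a$ and $D$ be as in Lemma 4. Work on the event of Lemma 4(a). Since $Y_JY_J^+=I$, equation (1) gives
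$$v=\Delta_{ij}a+g,\qquad\|Rg\|=\|WY_J^+e_j\|\le F^{-8}.$$
By (F1), $g=Xw+f$ with $\|w\|,\|f\|\le F^{-8}$. If $U\cap D=\varnothing$, then $a_U=0$, and substitution gives
$$\operatorname{res}(l\mid U,v)-\Delta_{ij}a_l=f_l+x_l^\top G_U^{-1}(w-X_U^\top f_U).$$
Both $G_U^{-1/2}$ and $G_U^{-1/2}X_U^\top$ have norm at most one. So whenever $\operatorname{lev}(l\mid U)\le F^2$,
$$|\operatorname{res}(l\mid U,v)-\Delta_{ij}a_l|\le(1+2F)F^{-8}\le F^{-6}.\tag{6}$$
A node added to $U$ therefore has $|a_l|\le2F^{-6}/\beta<p^{-C/q}$. By induction, $U$ never meets $D$.

If all parents of $l$ lie in $U$, its structural equation gives
$$\operatorname{lev}(l\mid U)^{1/2}\le\|B_l\|+\|E^{(1)}\|\le F.$$
The first non-descendant missing from $U$ has all its parents in $U$, so by (6) it can be added. The loop therefore ends with $U=[p]\setminus D$.

All parents of $i$ are then in $U$. By (6), $i$ is a candidate and its residual is within $F^{-6}$ of $\Delta_{ij}$. Also by (6), every candidate satisfies $|a_l|\le3\beta^{-2}$.

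*Proof of Claim (iv).* We analyze $\lambda_l$ with $U$ defined as $[p]\setminus D$, without conditioning on the earlier good events.

By (2) and the assumption on the tails, $i\ge p/(qn)\ge c_0^{-1}q^{-2}\log^2p$. Let $S\subseteq U$ be the $n'+2$ nodes immediately before $i$. If $c_0$ is small, then $(\min S-1)/(|S|+1/q)$ exceeds any prescribed multiple of $\log p$. Lemma 1 and (F3) give
$$\sigma_{\min}(\tilde X_U)\ge\sigma_{\min}(\tilde X_S)\ge p^4$$
except with probability $p^{-2}$.

Let $P$ be the projection onto the column space of $\tilde X_U$. It has rank $n'$. For $l\in D$, put
$$\alpha_l=\|A_{l,D}\|,\qquad\phi_l=\|PB_{D,U}^\top A_{l,D}^\top\|/\alpha_l .$$
The structural equations give $X_D=A_{D,D}(B_{D,U}X_U+E^{(1)}_D)$. Since $\sqrt{\lambda_l}=\|(\tilde X_U^+)^\top\tilde x_l\|$, the bound on $\sigma_{\min}(\tilde X_U)$ and (F4) imply
$$\big|\sqrt{\lambda_l}/\alpha_l-\phi_l\big|\le p^{-2}.\tag{7}$$

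Now condition on $D$, $B_{D,D}$, $B_{U,U}$ and $E^{(1)}$. These determine $P$, $a$, $m_i$ and $A_{D,D}$. The event that $D$ equals a given set depends only on entries whose tail lies in that set. Hence the entries $B_{mu}$ with $m\in D$, $u\in U$ and $u<m$ remain independent with law $\nu_q$.

The function $\phi_l$ is convex and $1$-Lipschitz in these entries. The coordinates of $B_{D,U}^\top A_{l,D}^\top/\alpha_l$ are independent and centered. They have variance at most $\tau^2$, with equality for $u<i$. So, conditionally,
$$\tau^2(n'-m_i)\le\mathbb E\phi_l^2\le\tau^2n'.$$

Put $\eta=\beta^2/10$. By Lemma 4(c), $m_i\le\eta n'/3$ except with probability $(2/q)e^{-cqn'}$. Apply (F5) with $x=\eta\tau\sqrt{n'}/3$ to every $l\in D$ with $|a_l|\le3\beta^{-2}$. Lemma 4(b) bounds the expected number of such $l$. Together with (7), this shows that all of them satisfy
$$(1-\eta)\,\alpha_l\tau\sqrt{n'}\le\sqrt{\lambda_l}\le(1+\eta)\,\alpha_l\tau\sqrt{n'},$$
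outside a further event of probability $Cq^{-2}e^{-cqn'}$.

We have $\alpha_i=1$. For $l\in D\setminus\{i\}$, (F6) gives $\alpha_l\ge\sqrt{1+\beta^2}>(1+\eta)/(1-\eta)$. So $i$ is the unique minimizer among the candidates.

Finally, for large $K_4$ we have $q^{-2}e^{-cqn'}\le q^{-2}e^{-cqn}+p^{-2}$. A union bound over the $k\le p$ heads completes the proof. ∎

**Proof of Corollary 1.** Two marked pairs share a head or a tail with probability at most $C\theta^2p^3\le Cs^2/p$. Given that there are $k$ marks, some tail precedes $K_3(k+1/q)p/n$ with probability at most $Ck(k+1/q)/n$. For large $C_0$, (2) gives $q^{-2}e^{-cqn}\le C/(qn)$. Average Theorem 1 over the marks, using $\mathbb Ek=s$, $\mathbb Ek^2\le2s^2$ and $n\le p$. ∎

### A.3 The lower bound

**Proof of Theorem 2.** Put $\Gamma=p/(n+1/q)$. We choose a small $\varepsilon\le1/4$, then a large $K$, and then $c_1$ and $C_1$. By (3), $\Gamma$ can be made to exceed any prescribed multiple of $\log p$. So fixed powers of $p$ are at most $e^{\varepsilon\Gamma}$.

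Call the parameters *crowded* if $s>K/q$ and $n>Ks/q$. Put $m=\lceil\varepsilon^2s/8\rceil$ in the crowded case and $m=0$ otherwise. Define
$$t=\big\lfloor\min\{\varepsilon(m+1/q)\Gamma,\ p/s\}\big\rfloor .$$
Then $1\le t\le\varepsilon p$, and
$$\frac{st}{p}\ge\frac12\min\Big\{1,\frac{\varepsilon s(m+1/q)}{n+1/q}\Big\}\ge c\min\Big\{1,\frac{s(s+1/q)}n\Big\}.\tag{8}$$
The last inequality is immediate in the crowded case. Otherwise the middle fraction is $\varepsilon s/(qn+1)$. This is bounded below by a constant if $n\le Ks/q$. If instead $n>Ks/q$, then $s\le K/q$, and the fraction is at least $cs(s+1/q)/n$.

Let $\mathsf P_0$ be the model conditioned on having no mark with tail at most $t$. For $j\le t$ and $i>3p/4$, let $\mathsf P_{ji}$ be the model conditioned on $j\to i$ being the only such mark. We show that the two laws of the data are within $1/2$ in total variation.

Write $Z=[X,Y]$, with rows $z_l\in\mathbb R^{2n}$, and put $h=(0,y_j)\in\mathbb R^{2n}$. Let $r=2n+2$. Let $S$ consist of the first $r$ nodes $l\in(p/2,3p/4]$ for which $l\to i$ is an unmarked edge. By (3) and a Chernoff bound, $S$ exists w.h.p. It depends only on row $i$.

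In Steps 1 to 3, we work under $\mathsf P_0$, fix $S$, and restrict both SEMs to the nodes before $i$. The aim is to show that, with probability at least $3/4$,
$$h=Z_S^\top w\quad\text{for some }w\text{ with }\|w\|\le p^{-2}.\tag{9}$$

*Step 1: the shared parents are large in every direction.* The columns of $B^{(1)}$ in $(p/4,p/2]$ are fresh. So are those of $B^{(2)}$, with $q$ replaced by $q'=q(1-\theta)+(1-q)\theta\ge q/2$. Lemma 1 gives
$$\mathbb E\,\sigma_{\min}\big(A^{(\kappa)}_{S,>p/4}\big)^{-2}\le Cp^3e^{-c\Gamma}\qquad(\kappa=1,2).$$
Given the weights, $Z_S$ has independent Gaussian columns, so (F3) applies to it. Hence there is a constant $c_*>0$, depending on neither $\varepsilon$ nor $K$, such that w.h.p.
$$\sigma_{\min}\big(A^{(1)}_{S,>p/4}\big)\ge e^{c_*\Gamma},\qquad\sigma_{\min}(Z_S)\ge e^{c_*\Gamma}.\tag{10}$$

*Step 2: the tails of other changes nearly explain $y_j$.* In the crowded case, consider the marked pairs with both ends in $(\varepsilon p,2\varepsilon p]$. Their number is binomial with mean at least $\varepsilon^2s/2$. The expected number of marked pairs that share an endpoint with another is at most $Cs^2/p\le Cc_1s$.

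By Chebyshev's and Markov's inequalities, with probability at least $0.98$ the window contains $m$ marked pairs $j_e\to i_e$ that share no endpoint with any other marked pair. With probability at least $0.99$, the set $H$ of all heads satisfies $|H|\le100s\le r/2$. Condition on marks with these properties, and put $J_0=\{j_1,\dots,j_m\}$. If the parameters are not crowded, put $J_0=\varnothing$.

The columns of $B^{(2)}$ before $j$ are fresh. By Lemma 2(a) and the choice of $t$, w.h.p.
$$A^{(2)}_j=\alpha^\top A^{(2)}_{J_0}+f^\top,\qquad\|f\|\le e^{C\varepsilon\Gamma}.$$
Multiplying on the right by $I-B^{(2)}$ and reading the coordinates in $J_0$ gives $\|\alpha\|\le Cp\|f\|$. Multiplying by $E^{(2)}$ gives
$$y_j=Y_{J_0}^\top\alpha+E^{(2)\top}f.\tag{11}$$

*Step 3: the other changes can be reproduced from $S$.* In the crowded case, apply Lemma 2(b) to $B^{(1)}$, which is independent of the marks. The exceptional probability is at most $Cs/(qn)\le0.01$ for large $K$. Put
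$$u=\sum_{e=1}^m\frac{\alpha_e}{\Delta_{i_ej_e}}\,u^{i_e}.$$
We have $i_e\le2\varepsilon p$ and $n\ge1/q$. So $\|u\|\le e^{C\varepsilon\Gamma}$ outside a further event of probability $C/p$. If the parameters are not crowded, put $u=0$.

The vector $u$ vanishes at every head other than the $i_e$, and row $i_e$ of $\Delta$ has a single nonzero entry. Therefore $u^\top\Delta Y=\alpha^\top Y_{J_0}$. Write $u^\top=\omega^\top A^{(1)}_S$. By (10), $\|\omega\|\le e^{-c_*\Gamma}\|u\|$. Equations (1) and (11) give
$$h-Z_S^\top\omega=\big(-E^{(1)\top}u,\ E^{(2)\top}(f-u)\big).$$
By (F4), the right side has norm at most $e^{C\varepsilon\Gamma}$. By (10), it equals $Z_S^\top\omega'$ for some $\omega'$ with $\|\omega'\|\le e^{(C\varepsilon-c_*)\Gamma}$.

The constants $C$ in these exponents do not depend on $\varepsilon$. Choosing $\varepsilon\le c_*/(2C)$ proves (9) with $w=\omega+\omega'$. The exceptional probabilities sum to at most $0.04+C/p\le1/4$.

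*Step 4: the change is absorbed by shared weights.* The rows before $i$ have the same law under $\mathsf P_0$ and $\mathsf P_{ji}$. The conditional law of $Z_{>i}$ given $Z_{\le i}$ is also the same. So it suffices to compare the laws of $Z_{\le i}$.

Generate both models from the same weights, noise and other marks. Condition on everything in the rows up to $i$, including which edges are present, except the values $b=(B^{(1)}_{il})_{l\in S}$. These values are independent with law $\mu$ and are shared by the two SEMs. For a vector $z^\circ$ fixed by the conditioning,
$$z_i=Z_S^\top b+z^\circ\ \text{ under }\mathsf P_0,\qquad z_i=Z_S^\top b+z^\circ+\Delta_{ij}h\ \text{ under }\mathsf P_{ji}.$$
On the event (9), take $w$ to be the solution of least norm. Neither this event nor $w$ depends on $b$. The second expression is then the first with $b$ replaced by $b+\Delta_{ij}w$.

The density of $\mu$ has bounded variation, so this shift changes the law of $b$ by at most $C\|w\|_1\le C/p$ in total variation. The two laws of the data are therefore within $1/4+C/p\le1/2$.

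*Step 5: the error probability.* The event defining $\mathsf P_0$ has probability $\pi_0\ge(1-\theta)^{tp}\ge e^{-6}$, because $\theta tp\le3$. The events defining the $\mathsf P_{ji}$ are disjoint. Their total probability is at least $\pi_0\theta tp/4\ge\pi_0st/(2p)$.

Let $\mathcal O$ be the event that the estimator outputs an edge with tail at most $t$. If $\mathsf P_0(\mathcal O)\ge1/4$, the error probability is at least $\pi_0/4$. Otherwise, Step 4 gives $\mathsf P_{ji}(\mathcal O^c)\ge1/4$ for all $j\le t$ and $i>3p/4$. The error probability is then at least $\pi_0st/(8p)$. In both cases, the theorem follows from (8). ∎

## Appendix B: Comparison with Indirect Methods

**Proof of Theorem 3.** Write $A=A^{(1)}$, and keep $\Gamma$ as above. Let $S$ be the first $2n+2$ parents of $i$ in $(p/2,3p/4]$. As in Step 1, w.h.p. $S$ exists and both $\sigma_{\min}(A_{S,>p/4})$ and $\sigma_{\min}(X_S)$ are at least $e^{c_*\Gamma}$.

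By Lemma 2(a), w.h.p. $A_j=\alpha^\top A_S+f^\top$ with $\|f\|\le e^{C\varepsilon\Gamma}$. Since $A_{j,>p/4}=0$, we get $\|\alpha\|\le e^{-c_*\Gamma}\|f\|$. For small $\varepsilon$, it follows that w.h.p.
$$x_j=X_S^\top\alpha+E^{(1)\top}f=X_S^\top w\quad\text{for some }w\text{ with }\|w\|\le p^{-2}.$$
Inserting the edge $j\to i$ therefore has the same effect on $x_i$ as shifting the weights from $S$ by $B^{(1)}_{ij}w$. The argument of Step 4 bounds the total variation by $C/p$. ∎

**Proof of Proposition 1.** We use top-down ordering [15, 16], followed by best-subset selection as in [17].

Fix either SEM. Its weights are independent with law $\nu_q$ or $\nu_{q'}$, where $q'\le2q$. By a Chernoff bound, w.h.p. all in-degrees are at most $d=4qp$. The matrix $B$ is a sum of independent centered matrices of norm at most $1/\beta$, with variance parameter at most $Cqp$. The matrix Bernstein inequality [20] gives $\|B\|\le C\sqrt{qp\log p}$ w.h.p. The covariance is then at least $\lambda I$, where $\lambda=c/(qp\log p)$. Condition on such weights.

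*Finding an order.* Let $\mathrm{RSS}(i,S)$ be the residual sum of squares of node $i$ regressed on $S$. It is distributed as the conditional variance of node $i$ given $S$, times $\chi^2_{n-|S|}$. Since $n\ge Cd\log p$, w.h.p. all these chi-squared variables with $|S|\le d$ lie within a factor $1\pm\beta^2/10$ of $n$.

Given a set $T$ that is closed under taking parents, append the node $i\notin T$ that minimizes $\min_{S\subseteq T,|S|\le d}\mathrm{RSS}(i,S)$. The best conditional variance is $1$ if all parents of $i$ lie in $T$. Otherwise it is at least $1+\beta^2$, by (F6) with $D=[p]\setminus T$. Starting from $T=\varnothing$, this procedure therefore finds a valid order.

*Finding the parents.* For each $i$, minimize $\mathrm{RSS}(i,S)+2C'|S|\log p$ over sets $S$ of at most $d$ predecessors in that order, where $C'$ is a large constant. Let $\pi$ be the parent set of $i$, and let $b$ be its vector of weights. For any set $S$ of at most $d$ non-descendants, put $k_1=|\pi\setminus S|$ and $k_2=|S\setminus\pi|$. Let $P_S$ be the projection onto the row space of $X_S$. Then
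$$\begin{aligned}
\mathrm{RSS}(i,S)-\mathrm{RSS}(i,\pi)&=\|(P_{S\cup\pi}-P_S)x_i\|^2-\|(P_{S\cup\pi}-P_\pi)x_i\|^2\\
&\ge\tfrac12\|(I-P_S)X_\pi^\top b\|^2-\chi^2_{k_1}-\chi^2_{k_2}.
\end{aligned}$$
The last two terms are squared norms of projections of the noise of node $i$. The first squared norm on the last line is a $\chi^2_{n-|S|}$ variable times a conditional variance that is at least $\lambda\beta^2k_1$.

There are at most $p^{k_1+k_2}$ sets with given $k_1$ and $k_2$. So w.h.p., simultaneously for all $i$ and $S$, the right side is at least $\lambda\beta^2k_1n/4-C'(k_1+k_2)\log p$. The penalized score of $S$ then exceeds that of $\pi$ by at least
$$k_1\big(\lambda\beta^2n/4-3C'\log p\big)+C'k_2\log p.$$
When $n\ge Cqp\log^2p$, this is positive for every $S\ne\pi$. ∎

**Proof of Corollary 2.** Put $M_0=s(s+1/q)$, so that $M=\min\{qp,M_0\}$. If $1\le n\le c_1M/\log p$, Theorem 2 bounds the error probability below by a constant. This proves the lower bound for small $\delta$.

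For the upper bound, put
$$n_0=\big\lceil CM_0/\delta+C_0q^{-1}\log(2/q)\big\rceil\le C_\delta M_0\log p.$$
If $n_0\le c_0qp/\log^2p$, then $M=M_0$, and Corollary 1 gives $n^*\le n_0$. Otherwise $qp\le C_\delta M\log^3p$, and Proposition 1 gives $n^*\le C_\delta M\log^5p$.

For fixed $q$ and $s\le c_{q,\delta}\sqrt p/\log p$, the first case applies and $n_0=O(s^2)$. Every $n\le s^2$ then satisfies (3), so Theorem 2 gives $n^*\ge s^2$. ∎
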